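# Power-Law Linear Frequency Principle Models Learn the Negative of Parity from a Random Fraction of a High-Dimensional Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network fitted to random samples of the parity function can score below chance on the remaining inputs. We ask how far below chance the linear frequency principle (LFP) model goes. We treat power-law rates, and infinitely wide ReLU networks with biases and any fixed depth in the kernel regime. If each vertex of $\{\pm1\}^d$ is observed independently with fixed probability $p\in(0,1)$, we prove that the test accuracy tends to zero as $d\to\infty$. For the ReLU networks, the output at unseen vertices approaches $-p(\sqrt2-1)/(p+\sqrt2(1-p))$ times the label. More generally, for $p$ between an inverse power of $\ln d$ and a constant below one, the output at unseen vertices is an explicit filter of the target plus a small explicit noise. This determines the limiting accuracy on parities of every degree. For the full parity, the accuracy falls from one half to zero at $p\asymp(\ln d\,\ln\ln d)^{-1/2}$.

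---

Neural networks (NNs) tend to fit low frequencies first. Zhang, Luo, Ma and Xu [1] describe this tendency by the LFP model, in which frequency $\xi$ is learned at a decreasing rate $\gamma(\xi)$ (see also [2,3]). To illustrate failure at high frequencies, they train a network on the $10$-bit parity function and obtain a test accuracy of $38\%$, which they read as no better than chance. But a network that had learned nothing would score $50\%$. Does the gap close as the dimension grows?

Below-chance accuracy on parity has been observed elsewhere [4], and two exact results are close to our question. Kowalczyk and Chapelle [5] proved such "anti-learning" when the similarity of two points depends only on their classes. Daga and Ramu [6] computed the prediction of a dot-product kernel when exactly one vertex of the cube is hidden. For many hidden vertices, Simon et al. [7] give a conservation law and a lower bound on the squared error for parity. They also give a heuristic formula for the mean predictor, in a line of work that includes [8]. Misiakiewicz and Saeed [9] prove the corresponding formula for the squared error. Their ridgeless bounds need an effective rank much larger than the sample size, which is impossible once a fixed fraction of the cube is observed. None of these results determines the test accuracy in that regime.

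In this letter, we show that the gap widens until almost every unseen label is wrong. We first reduce the LFP model to the cube and state its limiting behavior for an arbitrary target. We then compute its spectrum, control the random sampling, and show that the result covers the neural tangent kernels (NTKs) of ReLU networks with biases.

***LFP model on the cube.*** Let $\Omega=\{\pm1\}^d$, $N=2^d$, $L=\ln d$ and $\chi_A(x)=\prod_{i\in A}x_i$. Functions on $\Omega$ are vectors with the Euclidean norm. A *multiplier* with symbol $(r_k)$ is the matrix sending $\chi_A$ to $r_{|A|}\chi_A$. Its entries depend only on Hamming distance, and its diagonal entries equal $\overline r=N^{-1}\sum_k\binom dk r_k$.

Started from zero, the LFP model converges to the interpolant of least FP-energy $\int\gamma^{-1}|\hat h|^2$ [1,3]. For radial $\gamma$, the matrix $K(x,x')=\int\gamma(\xi)e^{i\xi\cdot(x-x')}d\xi$ is a multiplier, with symbol $\lambda_k$. For a target $y$ and a training set $S\subset\Omega$, the output on the cube is therefore
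$$h_S=\arg\min\{\langle h,Qh\rangle:\ h=y\text{ on }S\},\tag{1}$$
where $Q$ has symbol $q_k=1/\lambda_k$.

The rate $e^{-|\xi|^2/u}$ gives a tensor product with symbol $(\pi u)^{d/2}H_k(u)$, where
$$H_k(u)=(1+e^{-u})^{d-k}(1-e^{-u})^k .$$
Writing $\gamma=|\xi|^{-d-2s}$, $s>0$, as a mixture of these rates gives
$$\lambda_k=\frac{\pi^{d/2}}{\Gamma(d/2+s)}\int_0^\infty H_k(u)\,u^{-1-s}du.\tag{2}$$
We read this singular rate as the limit of $\min(\gamma,M)$ as $M\to\infty$. Thus $q_k=0$ when the integral diverges, and the outputs converge whenever (1) has a unique solution.

The sign of the effect is visible in every dimension. For (2), or a positive combination of such spectra, $q_d=\|Q\|$. Take $y=\chi_{[d]}$, $e=y-h_S$ and $y^\circ=y\mathbf 1_{S^c}$. Since $Qh_S=0$ off $S$, we have $Qe=q_dy$ there, so
$$0\le\langle e-y^\circ,Q(e-y^\circ)\rangle\le-q_d\sum_{x\notin S}y(x)h_S(x).$$
The mean test margin is never positive. To count errors, however, we need the distribution of the margins.

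We work with a class of spectra that includes (2). Consider the random walk on subsets of $[d]$ that starts at $\emptyset$ and toggles one uniform element per step. Let $P_{j,k}$ be $N$ times its probability of being at a given $k$-set after $j$ steps. Then $P_{j,k}=0$ for $j<k$, and $P_{j,k}$ is the symbol of the kernel $(x\cdot x'/d)^j$.

**Definition.** A sequence of spectra has *exponent* $s>0$ if $\lambda_k=c_d\sum_ja_jP_{j,k}$ with $c_d>0$, $a_j\in[0,\infty]$, and
$$|j^{1+s}a_j-1|\le C/j\qquad(j\ge m).$$
The $a_j$ may depend on $d$, but $C$ and the integer $m>s$ may not. We set $\infty\cdot0=0$.

After a Poisson number of steps with mean $v$, the coordinates of the walk are independent. Hence $\sum_je^{-v}v^jP_{j,k}/j!=H_k(2v/d)$, and
$$\int_0^\infty H_k(u)u^{-1-s}du=(d/2)^s\sum_jb^{(s)}_jP_{j,k},\tag{3}$$
where $b^{(s)}_j=\Gamma(j-s)/j!=j^{-1-s}(1+O(1/j))$ for $j>s$, and $b_j^{(s)}=\infty$ otherwise. So (2) has exponent $s$.

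The two-layer rate of [1] is $\gamma_3|\xi|^{-d-3}+\gamma_1|\xi|^{-d-1}$. It has $a_j\propto\gamma_1b_j^{(1/2)}+\frac d{d+1}\gamma_3b_j^{(3/2)}$. Its exponent is $1/2$ if $\gamma_3/\gamma_1$ stays bounded, and $3/2$ if $\gamma_1=0$.

***Theory for the below-chance accuracy.*** From now on the spectrum has exponent $s$, and $S$ contains each vertex independently with probability $p=p(d)$, where
$$L^{-C_0}\le p\le p_0<1\tag{4}$$
for constants $C_0,p_0$. Limits are taken as $d\to\infty$, and $o_P$ refers to convergence in probability. Define
$$\Lambda_k=s(L/2)^s\int_0^\infty H_k(u)u^{-1-s}du,\qquad
\tau_k=\frac{p(\Lambda_k-1)}{1+p(\Lambda_k-1)},\qquad
\theta=\frac{s(1-p)}{L\ln(L/p)},$$
with $\tau_k=1$ if $\Lambda_k=\infty$. Note that $\theta\asymp1/(L\ln L)$. Let $T$ be the multiplier with symbol $\tau_k$, and let $X$ be the diagonal matrix with entries $X_x=\mathbf 1_S(x)/p-1$.

**Theorem 1.** Assume exponent $s$ and (4). With probability tending to one, (1) has a unique solution. For any deterministic targets with $\|y\|^2\le N$,
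$$\frac1N\sum_{x\notin S}\Big|h_S(x)-(Ty)(x)-\big(TX(I-T)y\big)(x)\Big|=o_P(\sqrt\theta).$$
The noise term satisfies $\mathbb E\|TX(I-T)y\|^2=(1+o(1))\,\theta\,\|(I-T)y\|^2$.

The form of $\tau_k$ agrees with the heuristic mean predictor of [7,8] after the training vertices are removed. The theorem justifies that form here and identifies the fluctuation around it. For a $\pm1$-valued target, let $\mathrm{Acc}$ be the fraction of $x\notin S$ with $y(x)h_S(x)>0$.

**Theorem 2.** Assume exponent $s$ and (4).

(a) Fix $p$. Suppose that the deterministic target $y:\Omega\to\{\pm1\}$ changes sign across a fraction $1-o(1)$ of the edges, as parity does. Then
$$\frac1N\sum_{x\notin S}\Big|h_S(x)+\frac{p(2^s-1)}{p+2^s(1-p)}\,y(x)\Big|=o_P(1),$$
and $\mathrm{Acc}\to0$ in probability. If the fraction is instead $o(1)$, then $\mathrm{Acc}\to1$ in probability.

(b) For $y=\chi_A$ of any degree $k=k(d)$,
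$$\mathrm{Acc}=\Phi\big(p(\Lambda_k-1)/\sqrt\theta\big)+o_P(1),$$
where $\Phi$ is the standard normal distribution function. For the full parity,
$$\mathrm{Acc}=\Phi\left(-(1-2^{-s})\,p\,\sqrt{\frac{L\ln(L/p)}{s(1-p)}}\right)+o_P(1).\tag{5}$$

A vanishing fraction of the cube is thus enough to invert parity. At $p=c/\sqrt{L\ln L}$, the accuracy tends to $\Phi\big(-c(1-2^{-s})\sqrt{3/(2s)}\big)$, which runs from $1/2$ to $0$ as $c$ grows.

At fixed $p$, put $z=(d-2k)/\sqrt d$ and $c_*=2p\sqrt{s/(1-p)}$. Substituting Lemma 1 below into Theorem 2(b) gives three regimes for a parity of degree $k$.

(i) *Success.* If $z>0$ and $z^2-\ln L\to r$, the accuracy tends to $\Phi(c_*\sqrt{2\pi}\,e^{r/2})$. This equals $1$ for $r=\infty$.

(ii) *Inversion.* If $z\le-1$ and $\ln|z|/\sqrt{L/\ln L}\to r$, the accuracy tends to $\Phi(-c_*r)$. This equals $0$ for $r=\infty$.

(iii) *Chance.* Between these two windows, the accuracy tends to $1/2$.

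The parity experiment in [2] uses $d=10$ and $200$ samples. At these values the main term of (5) is $41\%$ for $s=1/2$ and $39\%$ for $s=3/2$. Our theorem gives no error bound at $d=10$ or at finite width, so the closeness to $38\%$ is only suggestive.

***Spectrum of the model.*** The constant $2^s$ comes from two classical mixing times of the walk. It reaches a typical set with the equilibrium probability after about $\frac14d\ln d$ steps, but needs $\frac12d\ln d$ steps for the antipode [10,11]. An eigenvalue collects the coefficients $a_j$ beyond the relevant time. The following lemma makes this precise.

**Lemma 1.** The sequence $\Lambda_k$ is nonincreasing, and the following estimates hold uniformly.

(a) If $z\le-1$, then $\Lambda_k=(1+2\ln|z|/L)^{-s}+O(1/L)$. In particular, $\Lambda_d=2^{-s}+O(1/L)$.

(b) If $-1\le z\le L$, then
$$\Lambda_k=1+\frac{2s}L\big[(1+o(1))F(z)+O(e^z)\big],\qquad F(z)=\int_1^\infty e^{zw-w^2/2}\frac{dw}w .$$
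Here $F(z)\sim\sqrt{2\pi}\,e^{z^2/2}/z$ as $z\to\infty$.

(c) Normalize $c_d=s(Ld/4)^s$, which does not change $h_S$. After enlarging $m$ if necessary, $\lambda_k\le2\Lambda_k$ for $k\ge m$, and $\max_k|q_k-1/\Lambda_k|=O(1/d)$.

*Proof.* Monotonicity holds for each $H_k(u)$. Write $\rho=e^{-u}$.

For (a), let $n=2k-d\ge\sqrt d$, so that $H_k=(1-\rho^2)^{d-k}(1-\rho)^n$. For $u\ge\ln n$ we have $0\le1-H_k\le d\rho^2+n\rho\le2n\rho$. For $\frac12\ln n\le u\le\ln n$ we have $H_k\le e^{-n\rho}$. For smaller $u$ we have $H_k\le u^{1+s}e^{-\sqrt n/2}$. Therefore
$$\int_0^\infty|H_k-\mathbf 1_{u>\ln n}|\,u^{-1-s}du=O(L^{-1-s}),$$
which proves (a).

For (b), substitute $\rho=w/\sqrt d$:
$$\Lambda_k-1=\frac{2s}L\int_0^{\sqrt d}(H_k-\mathbf 1_{w<1})\Big(1-\frac{2\ln w}L\Big)^{-1-s}\frac{dw}w .$$
For $w\le L^2$ we have $\ln H_k=zw-w^2/2+O((|z|w^3+w^4)/d)$. For larger $w$ we have
$$H_k\le(1-\rho^2)^{\min(k,d-k)}e^{Lw}\le(2u)^{1+s}e^{-w^2/4}.$$
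The ranges $w<1$, $1\le w\le L^2$ and $w>L^2$ thus contribute $O(e^z)$, $(1+o(1))F(z)$ and $o(1)$ to the integral. Completing the square gives the asymptotics of $F$.

For (c), enlarge $m$ so that $a_j/b^{(s)}_j\in[\frac12,2]$ for $j\ge m$. Only $j\ge k$ contributes to $\lambda_k$. By (3), for $k\ge m$ the ratio $\lambda_k/\Lambda_k$ lies in $[\frac12,2]$ and equals $1+O(1/k)$. This settles $k>d/4$. For $k\le d/4$, monotonicity and (b) near $z=L$ give $\Lambda_k\ge d$, and hence $\lambda_k\ge d/2$ if $k\ge m$. If $k<m$, choose $j\in\{m,m+1\}$ with the parity of $k$. Then $P_{j,k}\ge Nd^{-j}$, so $\lambda_k\ge d$ for large $d$. ∎

**Lemma 2.** We have $\overline{|\tau|}=O(p\ln L/L)$ and $\frac{1-p}p\,\overline{\tau^2}\sim\theta$.

*Proof.* Let $k$ be binomial with parameters $(d,\frac12)$. Put $W=L(\Lambda_k-1)/(2s)$ and $R=L/(2sp)$, so that $\tau=W/(R+W)$.

By Lemma 1, $W_-\le C(1+\ln_+|z|)$. Also $R+W\ge(1-p_0)R$. The negative part of $\tau$ therefore has first moment $O(1/R)$ and second moment $O(1/R^2)$.

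Let $r\to\infty$ with $r\le R^2$. By Lemma 1, the event $W>r$ has the form $z\ge z_r$, where $F(z_r)\sim r$ and hence $z_r^2\sim2\ln r$. The Gaussian tail at $z_r$ exceeds an inverse power of $L$, so it dominates the Berry–Esseen error $O(d^{-1/2})$. Thus
$$\mathbb P(W>r)\sim\frac{e^{-z_r^2/2}}{\sqrt{2\pi}\,z_r}\sim\frac1{2r\ln r}.$$
In particular, $\mathbb P(W>r)\le C/(r\ln r)$ for $2\le r\le R^2$. It follows that
$$\overline{\tau_+}=\int_0^\infty\frac{\mathbb P(W>Rv)}{(1+v)^2}dv=O\Big(\frac{\ln R}R\Big),\qquad
\overline{\tau_+^2}=\int_0^\infty\frac{2v\,\mathbb P(W>Rv)}{(1+v)^3}dv\sim\frac1{2R\ln R}.$$
In the last integral, dominated convergence applies on $R^{-1/2}\le v\le R$, and the rest contributes $O(R^{-3/2})$. Since $\ln R\sim\ln(L/p)$, the lemma follows. ∎

***Control of the lowest frequencies.*** The matrix $Q$ has exponentially small eigenvalues. We next show that they can be raised to an inverse power of $L$ with negligible effect. Use the normalization of Lemma 1(c), and let $\varepsilon=L^{-D}$ for a constant $D$. Let $Q'$ have symbol $q'_k=1/\Lambda_k+\varepsilon$, and let $h'_S$ solve (1) for $Q'$. For large $d$,
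$$Q\preceq Q'\preceq Q+2\varepsilon I,\qquad\|Q'\|=O(1).$$

**Lemma 3.** There is an event $\mathcal E$ of probability at least $1-e^{-d^{3/2}}$ on which $h_S$ is unique. If $D$ is large enough and $\|y\|^2\le N$, then for large $d$,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_x|h_S(x)-h'_S(x)|\Big]\le N/L .$$

*Proof.* Let $G_S$ be the symmetric matrix of the quadratic form $f\mapsto\min\{\langle h,Qh\rangle:h=f\text{ on }S\}$. Then $0\preceq G_S\preceq Q$. For any minimizer $h$, the vector $G_Sf=Qh$ vanishes off $S$.

For $x\notin S$, put $g_x=G_{S\cup x}(x,x)$. The minimizer $h$ remains optimal when its own value at $x$ is imposed, so $(G_{S\cup x}h)(x)=0$. This gives the classical leave-one-out identity
$$g_x\,(f(x)-h(x))=(G_{S\cup x}f)(x).\tag{6}$$

We first bound $g_x$ from below. Take $m$ disjoint pairs of coordinates. For $J\subset[m]$, let $x^J$ be $x$ with the pairs indexed by $J$ flipped, and set $\psi=\sum_J(-1)^{|J|}\delta_{x^J}$. Call this choice *successful* if $x^J\in S$ for all $J\ne\emptyset$.

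For a successful choice, $\langle\psi,h\rangle=1$ whenever $h(x)=1$ and $h=0$ on $S$. Moreover, $|\langle\psi,\chi_A\rangle|$ is $2^m$ if $A$ meets every pair exactly once, and is zero otherwise. Cauchy–Schwarz and Lemma 1(c) give
$$\frac1{g_x}\le\frac1N\sum_A\lambda_{|A|}\langle\psi,\chi_A\rangle^2\le\frac CN\sum_{A\supset[m]}\Lambda_{|A|}
\le C'L^s\int_0^\infty(1-e^{-u})^mu^{-1-s}du=:B.$$
Since $m>s$, we have $B=O(L^s)$.

To find a successful choice, take $2m$ disjoint blocks of $r=\lfloor d/2m\rfloor$ coordinates. For $(i,j)\in[r]^2$, pair the $i$th coordinate of block $2l-1$ with the $j$th coordinate of block $2l$, for each $l\le m$. Each $x^J$ with $J\neq\emptyset$ determines $(i,j)$, so these $r^2$ choices succeed independently. Let $\mathcal E$ be the event that every vertex has a successful choice. Then
$$\mathbb P(\mathcal E^c)\le N\exp(-p^{2^m}r^2)\le e^{-d^{3/2}}$$
for large $d$. On $\mathcal E$ we have $g_x\ge1/B$ for all $x\notin S$, and (6) gives uniqueness.

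Independent sampling implies, for every $\Psi\ge0$,
$$\mathbb E\sum_{x\notin S}\Psi(x,S\cup x)=\frac{1-p}p\,\mathbb E\sum_{x\in S}\Psi(x,S).\tag{7}$$
For deterministic $f$ with minimizer $h$, (6) and (7) yield $\mathbb E[\mathbf 1_{\mathcal E}\|h\|^2]\le CB^2p^{-1}\|f\|^2$.

Define $G'_S$ from $Q'$ and put $\Delta_S=G'_S-G_S$. Then $0\preceq\Delta_S\preceq CI$. Using $h$ as a competitor for $Q'$ gives $\langle f,\Delta_Sf\rangle\le2\varepsilon\|h\|^2$. Since $\mathbb P(\mathcal E^c)\le\varepsilon$, we obtain
$$\mathbb E\|\Delta_Sf\|^2\le C\,\mathbb E\langle f,\Delta_Sf\rangle\le C'\varepsilon B^2p^{-1}\|f\|^2.\tag{8}$$

Finally, subtract the two versions of (6) for the target $y$. Since $G'_{S\cup x}(x,x)\ge g_x$, on $\mathcal E$ we get, for $x\notin S$,
$$|h_S(x)-h'_S(x)|\le B\,|(\Delta_{S\cup x}y)(x)|+B^2\,\Delta_{S\cup x}(x,x)\,|(G'_{S\cup x}y)(x)|.$$
Sum using (7), and apply Cauchy–Schwarz and (8) with $f=y$ and $f=\delta_x$. The expectation in the lemma is at most $CB^3p^{-3/2}\sqrt\varepsilon\,N$, which is at most $N/L$ for large $D$. ∎

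Fix such a $D$, large enough that also $\varepsilon\le p^2/L$.

***Expansion in the sampling noise.*** We now rewrite the regularized problem in terms of a multiplier with zero diagonal. This centering is the idea of the coherent potential approximation [12]. Let
$$\phi(q)=\frac{p(1-q)}{p+(1-p)q},\qquad q\ge0.$$
This function is bounded and decreasing, and
$$\tau_k=\phi(1/\Lambda_k),\qquad|\phi'|\le1/p,\qquad-q\phi'=(1-\phi)(p+(1-p)\phi).$$

By Lemma 2, the average $\overline{\phi(\sigma q')}$ is $O(p\ln L/L)$ at $\sigma=1$. Its derivative on $\frac12\le\sigma\le2$ is at most $-cp$, because $q'_k\to1$ for $|z|\le1$. It therefore vanishes at some $\sigma=1+O(\ln L/L)$. Let $\tilde T$ have symbol $\tilde\tau_k=\phi(\sigma q'_k)$. Since $|q\phi'|\le C(p+|\phi|)$, Grönwall's inequality gives
$$|\tilde\tau_k-\tau_k|\le C(p+|\tau_k|)\ln L/L.$$
Together with Lemma 2, this implies
$$\|\tilde T-T\|=o(\sqrt\theta),\qquad\frac1p\,\overline{(\tilde\tau-\tau)^2}=o(\theta),\qquad\tilde\theta:=\frac{1-p}p\,\overline{\tilde\tau^2}\sim\theta.\tag{9}$$

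The entries of $\tilde T$ satisfy
$$\tilde T(x,x)=0,\qquad|\tilde T(x,x')|+|\tilde T^2(x,x')|=O(d^{-1/2})\quad(x\ne x').\tag{10}$$
Indeed, if $x'\ne\pm x$, the entry occurs at least $d$ times in a row of bounded norm. The antipodal entry of a multiplier is $N^{-1}\sum_k(-1)^k\binom dkr_k$. Both of our symbols have bounded variation, since $\tilde\tau_k$ is monotone. Summation by parts, with $\sum_{i\le k}(-1)^i\binom di=(-1)^k\binom{d-1}k$, bounds this entry as well.

Now $e=y-h'_S$ is supported off $S$, and $\alpha=\sigma Q'h'_S$ is supported on $S$. Put $v=e+\alpha$. We have
$$Xv=-e+\tfrac{1-p}p\alpha,\qquad y=e+(\sigma Q')^{-1}\alpha,\qquad1+\tfrac{1-p}p\phi(q)=\frac{1-\phi(q)}q .$$
These give the exact equation
$$(I+\tilde TX)v=(I-\tilde T)y.\tag{11}$$
Since $\alpha=\sigma G'_Sy$, we have $\|v\|\le C\|y\|/\varepsilon$. Also $\|(I-\tilde T)^{-1}\|\le C/\varepsilon$. As (11) holds for every $y$, it follows that for every $S$,
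$$\|(I+\tilde TX)^{-1}\|\le C\varepsilon^{-2}.\tag{12}$$

The operator $\tilde TX$ need not have small norm. Its powers are nevertheless small on deterministic vectors, as asymptotic freeness [13] would suggest.

**Lemma 4.** For each fixed $n$ there is $C_n$ such that, for every deterministic $f$,
$$\mathbb E\|(\tilde TX)^nf\|^2=\big(\tilde\theta^{\,n}+O(L^{C_n}d^{-1/2})\big)\|f\|^2 .$$

*Proof.* Here $\lesssim$ hides a power of $L$ that may depend on $n$. For a vertex $\omega$, put $\partial_\omega Z=Z(S\cup\omega)-Z(S\setminus\omega)$. We use three facts:

- Direct computation gives $\mathbb E[X_\omega Z]=(1-p)\mathbb E\,\partial_\omega Z$.
- The Efron–Stein inequality gives $\operatorname{Var}Z\le\sum_\omega\mathbb E(\partial_\omega Z)^2$.
- If $Z$ has degree at most $n$ in the sampling indicators, hypercontractivity gives $\|Z\|_{L^4}\le(3/\min(p,1-p))^{n/2}\|Z\|_{L^2}$ [14, Ch. 10].

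Let $M_n=\tilde T(X\tilde T)^n$ and $f_n=(\tilde TX)^nf$. Define
$$\mu_n(x,\omega)=\max_{i\le n}\|M_i(x,\omega)\|_{L^2},\qquad\nu_n(\omega)=\max_{j\le n}\|f_j(\omega)\|_{L^2},$$
with both equal to zero for $n<0$. The matrix $\mu_n$ is symmetric. Since $\|X\|\lesssim1$, we have $\sum_\omega\mu_n(x,\omega)^2\lesssim1$ and $\sum_\omega\nu_n(\omega)^2\lesssim\|f\|^2$.

Telescoping gives
$$\partial_\omega M_n(x,x')=\frac1p\sum_{i+j=n-1}M_i^+(x,\omega)M_j^-(\omega,x'),$$
where $+$ and $-$ mean that $\omega$ is included and excluded. The same formula holds for $\partial_\omega f_n(x)$, with $f_j^-(\omega)$ as the last factor. Fixing one indicator increases an $L^4$ norm by a factor $\lesssim1$. Hölder's inequality and hypercontractivity therefore yield
$$\|\partial_\omega M_n(x,x')\|_{L^2}\lesssim\mu_{n-1}(x,\omega)\mu_{n-1}(\omega,x'),\qquad
\|\partial_\omega f_n(x)\|_{L^2}\lesssim\mu_{n-1}(x,\omega)\nu_{n-1}(\omega).\tag{13}$$

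We claim that all entries of $\mu_n$, including the diagonal ones, are $\lesssim d^{-1/2}$. For $n=0$ this is (10). Assume it for smaller indices. Efron–Stein and (13) give $\operatorname{Var}M_n(x,x')\lesssim1/d$. For the mean,
$$|\mathbb EM_n(x,x')|=(1-p)\Big|\sum_\omega\tilde T(x,\omega)\,\mathbb E\,\partial_\omega M_{n-1}(\omega,x')\Big|
\lesssim\sum_\omega|\tilde T(x,\omega)|\,\mu_{n-2}(\omega,\omega)\,\mu_{n-2}(\omega,x').$$
This is $\lesssim d^{-1/2}$ by the induction hypothesis and Cauchy–Schwarz, which proves the claim.

Let $g(\omega)$ be $f_n(\omega)$ averaged over the single indicator $\mathbf 1_S(\omega)$. By (13) and the claim, $\mathbb E\|f_n-g\|^2\lesssim\|f\|^2/d$. Expand
$$\mathbb E\|\tilde TXg\|^2=\sum_{\omega,\omega'}\tilde T^2(\omega,\omega')\,\mathbb E[X_\omega g(\omega)X_{\omega'}g(\omega')].$$
Since $g(\omega)$ is independent of $X_\omega$, the diagonal terms sum to $\tilde\theta\,\mathbb E\|g\|^2$. For $\omega\ne\omega'$, averaging over these two indicators shows that the expectation equals
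$$(1-p)^2\,\mathbb E[\partial_{\omega'}g(\omega)\,\partial_\omega g(\omega')].$$
By (10) and (13), the off-diagonal terms total at most
$$\lesssim d^{-1/2}\sum_{\omega,\omega'}\mu_{n-1}(\omega,\omega')^2\,\nu_{n-1}(\omega)\nu_{n-1}(\omega')\lesssim d^{-1/2}\|f\|^2$$
in absolute value. Replacing $g$ by $f_n$ gives
$$\big|\mathbb E\|f_{n+1}\|^2-\tilde\theta\,\mathbb E\|f_n\|^2\big|\lesssim d^{-1/2}\|f\|^2,$$
and the lemma follows by induction. ∎

*Proof of Theorem 1.* Take $f=(I-\tilde T)y$ and a fixed integer $n\ge4D+2$. By (11),
$$v=\sum_{j<n}(-1)^jf_j+(-1)^n(I+\tilde TX)^{-1}f_n .$$
For large $d$ we have $\tilde\theta\le1/L$, so $\varepsilon^{-4}\tilde\theta^{\,n}\le\tilde\theta^2$. Lemma 4 and (12) give $\mathbb E\|v-f_0+f_1\|^2=O(\theta^2N)$. Off $S$ we have $h'_S=y-v$. Together with Lemma 3, this proves the asserted expansion with $\tilde T$ in place of $T$.

For a multiplier $M$ with symbol $r_k$ and any deterministic $f$, independence gives
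$$\mathbb E\|MXf\|^2=\tfrac{1-p}p\,\overline{r^2}\,\|f\|^2.$$
This identity and (9) allow us to replace $\tilde T$ by $T$. With Lemma 2, it also gives the stated size of the noise. ∎

*Proof of Theorem 2.* For (a), write $y=\sum_A\hat y_A\chi_A$. The fraction of edges across which $y$ changes sign is $\sum_A\hat y_A^2|A|/d$. If it tends to one, then all but $o(1)$ of the Fourier weight lies on $k\ge3d/4$. There $\Lambda_k\to2^{-s}$ uniformly, by Lemma 1(a), so
$$\tau_k\to-\frac{p(2^s-1)}{p+2^s(1-p)}.$$
Since $T$ is bounded and $\theta\to0$, Theorem 1 gives the stated limit. Markov's inequality then gives $\mathrm{Acc}\to0$. If the fraction tends to zero, the weight concentrates on $k\le d/4$, where $\tau_k\to1$, and the same argument gives $\mathrm{Acc}\to1$.

For (b), put $\zeta_x=\tilde\theta^{-1/2}y(x)(\tilde TXy)(x)$. The expansion with $\tilde T$, and (9), give
$$\frac1N\sum_{x\notin S}\big|y(x)h_S(x)-\tau_k-(1-\tau_k)\sqrt\theta\,\zeta_x\big|=o_P(\sqrt\theta).\tag{14}$$
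Each $\zeta_x$ has variance one and is a sum of independent centered terms. By (10), these terms are uniformly $o(1)$, and $\operatorname{Cov}(\zeta_x,\zeta_{x'})=o(1)$ uniformly in $x\ne x'$. By Lindeberg's theorem, each such pair converges to two independent standard normals, uniformly over pairs. Conditioning on $x,x'\notin S$ changes only one term of each sum. A second-moment calculation now shows that the empirical distribution function of $(\zeta_x)_{x\notin S}$ converges to $\Phi$ in probability. The convergence is uniform because $\Phi$ is continuous.

If $\tau_k\le\frac12$, then (14) yields
$$\mathrm{Acc}=\Phi\Big(\frac{\tau_k}{(1-\tau_k)\sqrt\theta}\Big)+o_P(1).$$
If $\tau_k>\frac12$, both sides tend to one. Since $\tau_k/(1-\tau_k)=p(\Lambda_k-1)$, this is the stated formula, and Lemma 1(a) gives (5). ∎

***Exponent derived from a ReLU network.*** Consider a fully connected ReLU network in the NTK parametrization, with a fixed positive number of hidden layers. Its initialization is Gaussian, its variance parameters do not depend on $d$, and its first-layer bias variance is positive. At infinite width, gradient flow on the squared loss from zero output converges to the NTK interpolant [15]. We show that this kernel has exponent $1/2$, using the singularity method that Chen and Xu [16] applied to the NTK.

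With $t=x\cdot x'/d$, the kernel is computed by the recursion [15,17]
$$\varrho_1=(1-\beta_1)t+\beta_1,\qquad\varrho_{l+1}=(1-\beta_{l+1})\kappa_1(\varrho_l)+\beta_{l+1},$$
$$\Theta_1=B_1\varrho_1,\qquad\Theta_{l+1}=A_l\Theta_l\,\kappa_0(\varrho_l)+B_{l+1}\varrho_{l+1}.$$
Here $A_l,B_l>0$, $0\le\beta_l<1$, $\beta_1>0$, and
$$\kappa_0(u)=1-\frac{\arccos u}\pi,\qquad\kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}\pi .$$
Both functions are analytic in the unit disc, have nonnegative Taylor coefficients, and equal one at $u=1$. So every $\Theta_l$ has nonnegative coefficients. Since $\beta_1>0$, induction gives $|\varrho_l(t)|<1$ for $|t|\le1$, $t\ne1$. Thus $\Theta_l$ continues analytically across the unit circle away from $1$.

Near $u=1$, both functions are analytic in $\sqrt{1-u}$, with
$$\kappa_0=1-\tfrac{\sqrt2}\pi\sqrt{1-u}+O(|1-u|^{3/2}),\qquad\kappa_1=u+O(|1-u|^{3/2}).$$
By induction, $\sqrt{1-\varrho_l}$ is analytic in $\sqrt{1-t}$, with a simple zero and positive derivative. Hence $\Theta_l$ is analytic in $\sqrt{1-t}$, and for $l\ge2$ its linear coefficient $-c$ is strictly negative. For a function with these properties, the transfer theorem [18] gives Taylor coefficients
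$$\frac c{2\sqrt\pi}\,j^{-3/2}\big(1+O(1/j)\big).$$
This is exponent $1/2$. Theorems 1 and 2 therefore hold for these networks, with the width sent to infinity first. The limits do not depend on the depth or on the variance parameters.

***Discussion.*** In the regime studied here, a power-law LFP model fails at high frequencies in two different ways. Parities of degree close to $d/2$ are predicted at chance. Parities well above that degree are recovered at almost every unseen vertex with the sign reversed, although the training labels are fitted exactly. The amplitude of the reversed output records the smoothness of the kernel through $2^s$. A squared error near or above one can therefore hide essentially complete information about the labels.

The sample sizes involved are exponential in $d$, so there is no conflict with the known hardness of parity for kernels. Our estimates converge only logarithmically in $d$. They do not cover the exponentially decaying rates of smooth activations, sampling fractions outside (4), or networks that learn features. Whether inversion persists in those settings remains open.
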